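# NONPOLYHEDRAL PROTO-DERIVATIVES OF FULLY AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When a function $f$ on $\mathbb R^n$ is perturbed by a linear term, its stationary points can be read from the graph of the subgradient mapping $\partial f$. Their rates of change can be read from the tangent cone to that graph, so the shape of this cone decides how hard the rates are to calculate. For a $\mathcal C^2$ function the cone is a subspace, and in quadratic programming it is a finite union of polyhedra. Poliquin and Rockafellar [1], [2] developed a calculus of these cones for a much wider class of functions.

**Definition 1.1** (cf. [1]). *A function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is fully amenable at $x\in\operatorname{dom}f$ if $f=g\circ F$ near $x$, where $F$ is a $\mathcal C^2$ mapping into some $\mathbb R^d$, the function $g$ is proper, convex and piecewise linear-quadratic, and*
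$$y\in N\big(F(x)\,|\operatorname{dom}g\big),\quad \nabla F(x)^*y=0\quad\Longrightarrow\quad y=0.\tag{1.1}$$
*We say that $f$ has $\mathcal C^r$ data, $2\le r\le\infty$, if $F$ can be taken of class $\mathcal C^r$.*

Here $N(\cdot|\cdot)$ denotes the normal cone, and $T(\cdot|\cdot)$ will denote the tangent cone. The pieces of a piecewise linear-quadratic function are by definition polyhedral and finite in number.

For every $v\in\partial f(x)$, such a function has a second-order epi-derivative $f''_{x,v}$, and $\partial f$ has a proto-derivative $(\partial f)'_{x,v}$. The graph of the proto-derivative is the tangent cone in question. We denote it by $\Gamma_{x,v}$.

Two structural assertions follow Theorem 3.1 in [1], where they are traced to a preprint of [2]. According to the first, $f''_{x,v}$ differs from a convex, piecewise linear-quadratic function only by a quadratic. According to the second, $(\partial f)'_{x,v}$ differs from a polyhedral maximal monotone mapping only by a symmetric linear one. Either would make $\Gamma_{x,v}$ *polyhedral*, meaning a finite union of convex polyhedra. The calculus rules and the perturbation theorem of [1] do not depend on these assertions, but the assertions themselves are too strong.

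**Example 1.2.** The convex function $f(x)=\frac12\max\{x_1^2+x_2^2,\,x_3^2\}$ is fully amenable on $\mathbb R^3$. By homogeneity, $\Gamma_{0,0}$ is the graph of $\partial f$. At a point with $x_3=(x_1^2+x_2^2)^{1/2}>0$, the subgradients are $(\lambda x_1,\lambda x_2,(1-\lambda)x_3)$ with $0\le\lambda\le1$. The solution of $c\in x+\partial f(x)$ therefore satisfies
$$x_3=\tfrac13\Big(c_3+\sqrt{c_1^2+c_2^2}\Big)\quad\text{when}\quad \tfrac12\sqrt{c_1^2+c_2^2}<c_3<2\sqrt{c_1^2+c_2^2}.$$
This is not piecewise linear in $c$, so $\Gamma_{0,0}$ is not polyhedral.

Our aim is to determine exactly how far from polyhedral the proto-derivative can be, and on how large a set. Two notions are needed.

**Definition 1.3.** *The degree $\deg\Gamma_{x,v}$ is the largest degree of an irreducible component of the Zariski closure of $\Gamma_{x,v}$ in $\mathbb C^{2n}$.*

The degree does not depend on a representation of $f$. As we shall see, it equals $1$ exactly in the polyhedral case.

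**Definition 1.4.** *A subset $E$ of a Euclidean space is a $j$-sheet of class $\mathcal C^s$ if each point of $E$ has a neighborhood $U$ such that $E\cap U$ lies in an embedded $\mathcal C^s$ manifold of dimension at most $j$. A set is $j$-thin of class $\mathcal C^s$ if it is the union of a locally finite family of such sheets.*

For instance, the $0$-sheets are the discrete sets, closed or not. Put
$$\Delta(\kappa,\mu)=\max\Big\{2^m\binom{\kappa-1}{m}\ \Big|\ 0\le m\le\min\{\mu,\kappa-2\}\Big\},\qquad D_k=\Delta(k,k),\tag{1.2}$$
with $\Delta(\kappa,\mu)=1$ for $\kappa\le1$. Then $D_0=D_1=D_2=1$, after which the sequence increases strictly: $4,12,32,80,240,\dots$. The binomial theorem gives $3^{k-1}/k\le D_k\le3^{k-1}$ for $k\ge3$.

The first main result, Theorem 3.4, is this. *Fix $g$, $F(x)$, $\nabla F(x)$ and $v$, subject to (1.1). If the critical cone has dimension $\kappa$ and the multiplier set has dimension $\mu$, the largest possible degree of $\Gamma_{x,v}$ is exactly $\Delta(\kappa,\mu)$.* In particular, the largest degree on $\mathbb R^n$ is $D_n$.

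The second, Theorem 4.5, applies for $3\le k\le n$ and $2\le r\le\infty$. *A set $A\subset\mathbb R^n$ is $(n-k)$-thin of class $\mathcal C^{r-1}$ if and only if there is a finite, everywhere fully amenable function with $\mathcal C^r$ data such that $\deg\Gamma_{x,v}>D_{k-1}$ at every $x\in A$, for some $v\in\partial f(x)$.* With $k=3$, the assertions in [1] are thus true outside a thin set of codimension three, and they can fail throughout any prescribed set of that kind. The characterization is up to inclusion: we do not require that they fail only on $A$.

The formulas we start from are due to Rockafellar [3] and Poliquin [4]. They have since been extended to weaker constraint qualifications by Mohammadi, Mordukhovich and Sarabi [5]. The maximum of quadratic forms responsible for Example 1.2 is visible in them, and also in the auxiliary problems of Shapiro [6], so the bare failure of polyhedrality may not surprise specialists. Under constant rank assumptions, Ralph and Dempe [7] and Pang and Ralph [8] proved piecewise smoothness of solutions and of projections. Robinson [9] had shown that without such assumptions a solution need not even be Lipschitz continuous when the constraints are perturbed.

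Algebraic degrees of generic polynomial programs were calculated by Nie and Ranestad [10]. The number $2^m\binom{k-1}{m}$ is known from Draisma et al. [11] as the Euclidean distance degree of a generic intersection of $m$ quadrics in $\mathbb P^{k-1}$, and Lemma 3.1 below is a version of that count.

The model for Theorem 4.5 is the description of the first-order singular sets of convex functions by Zajíček [12]; see also Alberti [13]. At second order, Rademacher's theorem yields only an exceptional set of measure zero, while Drusvyatskiy, Ioffe and Lewis [14] obtain lower-dimensional ones for semialgebraic data. We assume neither semialgebraicity, analyticity nor constant rank. The idea of bounding a singular set through the translation symmetries of tangent cones comes from geometric measure theory, cf. White [15].

Section 2 reviews the derivative formulas and some facts about degree. Section 3 proves the degree bound and its sharpness, and Section 4 treats the exceptional sets. Section 5 applies both results to proximal points and projections.

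## 2. EPI-DERIVATIVES AND ALGEBRAIC DEGREE

Let $f=g\circ F$ on an open set $V$. Condition (1.1) persists at nearby points of $\operatorname{dom}f$, so we may suppose that it holds throughout $V\cap\operatorname{dom}f$. Write $\operatorname{dom}g$ as a finite union of polyhedra $C_i$, with
$$g(u)=\tfrac12\langle u,A_iu\rangle+\langle a_i,u\rangle+\text{const}\quad\text{on }C_i,\qquad A_i=A_i^*.$$
For $x\in V$ and $v\in\partial f(x)$ we use the notation
$$u=F(x),\qquad J=\nabla F(x),\qquad H(y)=\nabla^2\langle y,F\rangle(x),\qquad Y=\{y\in\partial g(u)\mid J^*y=v\}.$$
For each $i$ with $u\in C_i$, let
$$K_i=\{w\mid Jw\in T(u|C_i),\ \langle A_iu+a_i,Jw\rangle=\langle v,w\rangle\}.$$

**Theorem 2.1** ([3], [4]; see [1, Section 3] and [16, 10.21, 13.9, 13.14]). *One has*
$$\partial g(u)=\{y\mid \langle y-A_iu-a_i,e\rangle\le0\text{ whenever }u\in C_i,\ e\in T(u|C_i)\}.\tag{2.1}$$
*The multiplier set $Y$ is a nonempty polytope. The union of the $K_i$ is the critical cone $K=\{w\mid f'_x(w)=\langle v,w\rangle\}$, where $f'_x$ is the first-order epi-derivative. The function $q$ equal to $\langle Jw,A_iJw\rangle$ on $K_i$ and to $\infty$ outside $K$ is well defined and convex. Finally,*
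$$f''_{x,v}(w)=q(w)+\max_{y\in Y}\langle w,H(y)w\rangle,\qquad (\partial f)'_{x,v}=\partial\big(\tfrac12f''_{x,v}\big).\tag{2.2}$$

By a *model function* on $\mathbb R^n$ we shall mean any function $\varphi(w)=q(w)+\max_{y\in Y}\langle w,H(y)w\rangle$ with the following ingredients. The set $Y$ is a nonempty polytope, and $H$ is a linear mapping into the symmetric matrices. The function $q$ is proper and convex, and its domain is a finite union of polyhedral cones on each of which $q$ is a quadratic form. The restriction of a model function to a subspace is again a model function.

Let $\Gamma(\varphi)$ be the graph of $\partial(\frac12\varphi)$, and let $Y(w)$ be the face of $Y$ on which the maximum is attained. The addition rule [1, Theorem 3.2] gives
$$\Gamma(\varphi)=\big\{(w,\,p+H(y)w)\ \big|\ p\in\partial(\tfrac12q)(w),\ y\in Y(w)\big\}.\tag{2.3}$$
In particular, $\Gamma(\varphi)$ is semialgebraic.

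The degree of a complex affine variety of pure dimension $k$ is the number of points it has in common with a generic affine subspace of codimension $k$. It is additive over irreducible components, and it is unchanged by injective linear mappings and by products with linear spaces. The irreducible varieties of degree $1$ are the affine subspaces. We shall use four further standard facts.

**(F1)** If an affine subspace meets a variety of pure dimension in a finite set, the size of that set is at most the degree of the variety [17, Chapter 8].

**(F2)** On $\mathbb P^{k-1}\times\mathbb P^m$, consider $m$ equations of bidegree $(2,0)$ and $k-1$ equations of bidegree $(1,1)$. The number of isolated solutions is at most the coefficient of $s^{k-1}t^m$ in $(2s)^m(s+t)^{k-1}$, which is $2^m\binom{k-1}m$ [18].

**(F3)** A complex projective complete intersection of positive dimension is connected [19, Exercise III.5.5].

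**(F4)** The complex dimension of the Zariski closure of a real semialgebraic set equals the real dimension of the set [20, Section 2.8].

**Lemma 2.2.** *For a model function $\varphi$ on $\mathbb R^n$, all components of the Zariski closure of $\Gamma(\varphi)$ have dimension $n$. Moreover, $\deg\Gamma(\varphi)=1$ if and only if $\Gamma(\varphi)$ is polyhedral.*

**Proof.** For large $\rho$ the function $\varphi+\rho|\cdot|^2$ is convex. By Minty's theorem [16, 12.15], the linear mapping $\pi(w,z)=z+(\rho+1)w$ takes $\Gamma(\varphi)$ homeomorphically onto $\mathbb R^n$. Thus $\Gamma(\varphi)$ has dimension $n$ near each of its points. Apply (F4) to the nonempty, relatively open part of $\Gamma(\varphi)$ that lies in one given component and in no other. This proves the first claim.

A polyhedral set clearly has degree $1$. Conversely, if the degree is $1$, then $\Gamma(\varphi)$ lies in finitely many real affine subspaces of dimension at most $n$. Those on which $\pi$ is a bijection onto $\mathbb R^n$ define affine right inverses of $\pi$. The others are mapped into hyperplanes. Hence, off a finite union of hyperplanes, the continuous inverse of $\pi|_{\Gamma(\varphi)}$ agrees at each point with exactly one of finitely many affine mappings. By connectedness it is affine on each chamber cut out by the hyperplanes. Thus $\Gamma(\varphi)$ is the union of affine images of the closed chambers. □

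A closed proper convex function is piecewise linear-quadratic exactly when its subgradient graph is polyhedral [16, 12.30]. Applying this to $f''_{x,v}+\rho|\cdot|^2$, we see that each of the two assertions from [1] holds at $(x,v)$ if and only if $\deg\Gamma_{x,v}=1$.

## 3. THE DEGREE OF THE PROTO-DERIVATIVE

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Given real symmetric $k\times k$ matrices $Q=(Q_1,\dots,Q_m)$, let $\mathcal N^\circ(Q)$ consist of the pairs $(w,\sum_l\lambda_lQ_lw)$ such that $\lambda\in\mathbb C^m$, $w\in\mathbb C^k$, and
$$\langle w,Q_lw\rangle=0\ \text{ for all }l,\qquad Q_1w,\dots,Q_mw\ \text{ are linearly independent}.\tag{3.1}$$
Such a pair determines $\lambda$. The Zariski closure $\mathcal N(Q)$ of $\mathcal N^\circ(Q)$ is therefore empty or of pure dimension $(k-m)+m=k$.

For the lower bounds we use the diagonal matrices
$$\bar Q_l=\operatorname{diag}\big(\gamma_j\,j^{\,l-1}\big)_{j=1}^k,\qquad\gamma_j=(-1)^j\binom{k-1}{j-1}.\tag{3.2}$$
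For $1\le m\le k-2$, put $\bar Q=(\bar Q_1,\dots,\bar Q_m)$. Let $X\subset\mathbb C^k$ be the common zero set of these $m$ quadratic forms, and let $X_{\mathbb R}$ be the set of its nonzero real points. We have $\sum_j\gamma_jp(j)=0$ for every polynomial $p$ of degree at most $k-2$. Hence all the vectors $(\pm1,\dots,\pm1)$ belong to $X_{\mathbb R}$.

**Lemma 3.1** (cf. [11]).

(a) *If $m=0$ or $m\ge k-1$, every component of $\mathcal N(Q)$ is a subspace. Otherwise $\mathcal N(Q)$ has degree at most $2^m\binom{k-1}m$.*

(b) *Let $1\le m\le k-2$. Every nonzero $w\in X$ satisfies (3.1) for $\bar Q$. The varieties $X$ and $\mathcal N(\bar Q)$ are irreducible, and $\mathcal N(\bar Q)$ has degree $2^m\binom{k-1}m$.*

**Proof.** (a) For $m=0$ the variety is $\mathbb C^k\times\{0\}$. For $m\ge1$, condition (3.1) forces $w\neq0$ and places $m$ independent vectors in the hyperplane $w^\perp$, so $m\le k-1$. If $m=k-1$, the solutions of (3.1) form a curve invariant under scaling, hence a finite union of punctured lines. The components are then the spaces $\mathbb Cw\times w^\perp$.

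In the remaining case, intersect $\mathcal N(Q)$ with a generic affine subspace $\{(w,z)\mid z+Bw=c\}$, $c\ne0$. The intersection is finite, and it lies in $\mathcal N^\circ(Q)$ because the rest of $\mathcal N(Q)$ has smaller dimension. Send each of its points to $([w],[1:\lambda])\in\mathbb P^{k-1}\times\mathbb P^m$. This is a bijection onto those solutions of
$$\langle w,Q_lw\rangle=0\quad(1\le l\le m),\qquad\Big(\lambda_0B+\sum_l\lambda_lQ_l\Big)w=0\ \text{ in }\mathbb C^k/\mathbb Cc$$
for which $\lambda_0\ne0$, the vector $(\lambda_0B+\sum_l\lambda_lQ_l)w$ is nonzero, and the $Q_lw$ are independent. These three conditions are open, so the solutions in question are isolated. The bound follows from (F2).

(b) By the Vandermonde determinant, a nonzero $w\in X$ has at least $m+1$ nonzero coordinates. The $j$th coordinate of $\sum_l\lambda_l\bar Q_lw$ is $\gamma_jw_j\sum_l\lambda_lj^{l-1}$. A nonzero polynomial of degree less than $m$ cannot have $m+1$ roots, so this vector vanishes only for $\lambda=0$. Thus $X$ defines a smooth projective complete intersection of dimension $k-1-m\ge1$, which is irreducible by (F3).

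The set $\mathcal N^\circ(\bar Q)$ is a polynomial image of $(X\setminus\{0\})\times\mathbb C^m$, so its closure is irreducible too. Within $\{w\ne0\}$ it is already Zariski closed, being defined there by $w\in X$ and a rank condition.

Let $e_k$ be the last coordinate vector, and intersect $\mathcal N(\bar Q)$ with the affine subspace
$$z+\bar Q_{m+1}w=e_k.\tag{3.3}$$
At most one point of the intersection has $w=0$. For the others, set $p(t)=t^m+\sum_l\lambda_lt^{l-1}$. Then (3.3) reads
$$p(j)w_j=0\quad(j<k),\qquad\gamma_kp(k)w_k=1.$$
Since $w$ has at least $m+1$ nonzero coordinates, its support must be $I\cup\{k\}$, where $I\subset\{1,\dots,k-1\}$ has $m$ elements and $p(t)=\prod_{j\in I}(t-j)$.

Conversely, each such $I$ determines $\lambda$ and $w_k$. The equations of $X$ then determine the squares $w_j^2$, $j\in I$, and none of them is zero, by the bound on the support. There are accordingly $2^m\binom{k-1}m$ points with $w\neq0$. Now apply (F1) and (a). □

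We transplant these varieties to $\mathbb C^{2n}$ as follows. Let $S\subset\mathbb R^n$ be a subspace, $L:\mathbb R^n\to\mathbb R^k$ a linear mapping with $L(S)=\mathbb R^k$, and $A$ a real $n\times n$ matrix. With the subspaces complexified, put
$$\mathcal V=\big\{(w,\,Aw+L^*\zeta+s)\ \big|\ w\in S,\ (Lw,\zeta)\in\mathcal N(Q),\ s\in S^\perp\big\}.\tag{3.4}$$
Because $L^*\zeta\in S^\perp$ only for $\zeta=0$, the pair in (3.4) determines $(w,\zeta,s)$. Thus $\mathcal V$ is the image of $\mathcal N(Q)\times\mathbb C^{n-k}$ under an injective linear mapping. Its components have dimension $n$ and the same degrees as those of $\mathcal N(Q)$.

**Lemma 3.2.** *If $\varphi$ is a model function with $\dim\operatorname{dom}q=\kappa$ and $\dim Y=\mu$, then $\deg\Gamma(\varphi)\le\Delta(\kappa,\mu)\le D_\kappa$.*

**Proof.** Let $(w,z)\in\Gamma(\varphi)$. The point $w$ is in the relative interior of a face of one of the cones on which $q$ is a quadratic form $\langle\cdot,A'\cdot\rangle$, with $A'$ symmetric. Let $S$ be the span of this face, and let $k=\dim S\le\kappa$. Then $\partial(\frac12q)(w)\subset A'w+S^\perp$. Let the rows of $L$ be a fixed orthonormal basis of $S$.

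Take a vertex $y_0$ of $Y(w)$. Choose further vertices $y_1,\dots,y_m$ of $Y(w)$ so that the vectors $LH(y_l-y_0)w$ form a basis for the span of $\{LH(y-y_0)w\mid y\in Y(w)\}$. Then $m\le\mu$. Since $y_0,\dots,y_m$ all attain the maximum, $Lw$ satisfies (3.1) for the matrices $Q_l=LH(y_l-y_0)L^*$. By (2.3), the pair $(w,z)$ belongs to the variety (3.4) with $A=A'+H(y_0)$.

Only finitely many varieties arise in this way. By Lemma 2.2, each component of the closure of $\Gamma(\varphi)$ is a component of one of them. Lemma 3.1(a) gives the bound. □

**Lemma 3.3.** *Let $\varphi$ be a model function, let $1\le m\le k-2$, and let $S,L,A$ be as in (3.4). Suppose that $\Gamma(\varphi)$ contains all the pairs*
$$\Big(w,\ Aw+L^*\sum_l\lambda_l\bar Q_lLw+s\Big),\qquad w\in O,\ \lambda\in\Lambda,\ s\in S^\perp,$$
*where $O$ is a nonempty, relatively open subset of $S\cap L^{-1}(X_{\mathbb R})$ and $\Lambda$ is a nonempty open subset of $\mathbb R^m$. Then $\deg\Gamma(\varphi)\ge2^m\binom{k-1}m$.*

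**Proof.** Shrink $O$ and $\Lambda$ to semialgebraic sets. The parameterization is injective, so the pairs form a set of dimension $(\dim S-m)+m+(n-\dim S)=n$. They lie in the irreducible $n$-dimensional variety (3.4) built from $\bar Q$, and by (F4) they are Zariski dense in it. That variety is therefore a component of the closure of $\Gamma(\varphi)$. □

**Theorem 3.4.** *Let $f=g\circ F$ be fully amenable at $x$, and let $v\in\partial f(x)$, $\kappa=\dim K$ and $\mu=\dim Y$. Then*
$$\deg\Gamma_{x,v}\le\Delta(\kappa,\mu).$$
*Equality can always be achieved by replacing $F$ with a quadratic mapping that has the same value and Jacobian at $x$. In particular, the first-order data guarantee polyhedrality if and only if $\mu=0$ or $\kappa\le2$.*

**Proof.** The inequality is Lemma 3.2. Equality is automatic when $\Delta(\kappa,\mu)=1$, which is to say when $\mu=0$ or $\kappa\le2$. Otherwise let $m\ge1$ attain the maximum in (1.2), and take $k=\kappa$.

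Let $S$ be the span of $K$. Choose $w_0\ne0$ in the interior, relative to $S$, of one of the cones $K_i$. For $w\in S$ near $w_0$ we have $\partial(\frac12q)(w)=Aw+S^\perp$ with $A=J^*A_iJ$. Choose $L$ mapping $S$ isomorphically onto $\mathbb R^k$, with $Lw_0=(1,\dots,1)$. Since $m\le\mu$, there are vectors $b_1,\dots,b_m\in\mathbb R^d$ such that the image of $Y$ under $y\mapsto(\langle b_l,y\rangle)_{l}$ contains a nonempty open set $\Lambda\subset\mathbb R^m$. Replace $F$ by the mapping
$$x+w\ \longmapsto\ u+Jw+\tfrac12\sum_l\langle Lw,\bar Q_lLw\rangle\, b_l.$$
This leaves (1.1), $Y$, $K$ and $q$ unchanged, and it makes $H(y)=\sum_l\langle b_l,y\rangle L^*\bar Q_lL$. Whenever $Lw\in X_{\mathbb R}$ we have $Y(w)=Y$. By (2.3), the hypothesis of Lemma 3.3 holds with $O$ a small relative neighborhood of $w_0$. □

Taking $g$ to be the $\ell^1$ norm on $\mathbb R^n$, with $u$, $J$ and $v$ all zero, gives $\kappa=\mu=n$. Thus $D_n$ is the largest degree occurring on $\mathbb R^n$. Since the degree is intrinsic, the theorem also gives lower bounds valid for all representations of a given function. For instance, no representation of Example 1.2 as in Definition 1.1 has a unique multiplier at $(0,0)$.

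## 4. EXCEPTIONAL SETS

For $3\le k\le n$, define
$$\Sigma_k=\{(x,v)\in\operatorname{gph}\partial f\mid\deg\Gamma_{x,v}>D_{k-1}\}.$$
Thus $\Sigma_3$ is the set where polyhedrality fails. In addition, let $\Sigma_1$ be the set of pairs $(x,v)\in\operatorname{gph}\partial f$ for which $\Gamma_{x,v}$ is not a subspace. In each case, $\Xi_k$ denotes the set of $x$ such that $(x,v)\in\Sigma_k$ for some $v$.

Even with $\mathcal C^\infty$ data, the set where two components of $F$ agree can be any closed set, so no stratification by active indices is available. Instead we enclose the points of each combinatorial type in manifolds, and show that the epi-derivative is quadratic along their tangent spaces. The first lemma explains why this lowers the degree.

**Lemma 4.1.** *Let $\varphi$ be a model function on $\mathbb R^n$. Let $W\subset\mathbb R^n\times\mathbb R^n$ be a subspace such that*
$$\varphi(\xi+w)=\varphi(\xi)+2\langle z,\xi\rangle+\langle z,w\rangle\quad\text{for all }\xi\in\mathbb R^n,\ (w,z)\in W.\tag{4.1}$$
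*Then $W\subset\Gamma(\varphi)$, $\dim W\le n$, and $\deg\Gamma(\varphi)\le D_{n-\dim W}$. If $\dim W=n$, then $\Gamma(\varphi)$ is a subspace.*

**Proof.** Taking subgradients in (4.1) at $\xi=0$ gives $\partial(\frac12\varphi)(w)=\partial(\frac12\varphi)(0)+z$. This set contains $z$, so $W\subset\Gamma(\varphi)$.

Let $S$ be the span of $\operatorname{dom}\varphi$, and let $W_1$ be the projection of $W$ on the first factor. By (4.1), $W_1\subset S$, and $(0,z)\in W$ implies $z\in S^\perp$. Hence $S'=S\cap W_1^\perp$ satisfies
$$0\le\dim S'=\dim S-\dim W_1\le n-\dim W.$$

Choose a linear mapping $z(\cdot)$ on $W_1$ with $(w,z(w))\in W$. Choose a quadratic form $R$ on $\mathbb R^n$ such that $R(\xi+w)=2\langle z(w),\xi\rangle+\langle z(w),w\rangle$ for $\xi\in S'$ and $w\in W_1$. Relative to $\mathbb R^n=S'\oplus W_1\oplus S^\perp$, the function $\varphi-R$ is the separable sum of $\varphi|_{S'}$, the zero function, and the indicator of the origin. So $\Gamma(\varphi)$ is the image, under an invertible linear mapping, of the product of $\Gamma(\varphi|_{S'})$ with a subspace. Lemma 3.2 applied to $\varphi|_{S'}$ gives the bound. If $\dim W=n$, then $S'=\{0\}$ and the product is itself a subspace. □

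**Lemma 4.2.** *Let the matrix $B(s)$ and the vectors $b(s)$, $\Theta(s)$ be of class $\mathcal C^{r-1}$ near $\bar s$, where $r\geq2$. Let $E$ be a set containing $\bar s$ on which $\Theta$ vanishes, $B$ has constant rank, and the system $B(s)p=b(s)$ is solvable. Fix a solution $\bar p$ at $\bar s$.*

*Then there are a $\mathcal C^{r-1}$ mapping $p(\cdot)$ with $p(\bar s)=\bar p$ and a $\mathcal C^{r-1}$ manifold $M$ containing $E$ near $\bar s$, such that the tangent space to $M$ at $\bar s$ is the kernel of $\nabla\Psi(\bar s)$, where*
$$\Psi(s)=\big(\Theta(s),\ B(s)p(s)-b(s)\big).$$

**Proof.** For $s$ near $\bar s$, the matrix $B(s)$ is injective on $Z=(\ker B(\bar s))^\perp$. Let $p(s)$ minimize $|B(s)p-b(s)|$ over $\bar p+Z$. By the normal equations, $p(\cdot)$ is of class $\mathcal C^{r-1}$, and $p(\bar s)=\bar p$.

For $s\in E$ near $\bar s$, the rank condition makes $B(s)Z$ the whole range of $B(s)$. This range contains $b(s)$, so $\Psi(s)=0$. Let $\Pi$ be the orthogonal projection onto the range of $\nabla\Psi(\bar s)$. Near $\bar s$, the mapping $\Pi\Psi$ is a submersion into that range, and its zero set is the required manifold. □

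**Theorem 4.3.** *Let $f=g\circ F$ on $V$ as in Section 2, with $F$ of class $\mathcal C^r$, $2\le r\le\infty$. Let $k=1$ or $3\le k\le n$. Then, over $V$, each of the sets $\Sigma_k\subset\mathbb R^{2n}$ and $\Xi_k\subset\mathbb R^n$ is a finite union of $(n-k)$-sheets of class $\mathcal C^{r-1}$. For the sheets of $\Sigma_k$, the manifold attached to a point $(x,v)$ can be chosen with its tangent space there contained in $\Gamma_{x,v}$.*

**Proof.** *Step 1: types.* Describe each $C_i$ by finitely many affine inequalities. Divide $\operatorname{dom}g$ into cells $\sigma$ according to the signs ($+$, $0$ or $-$) of all the affine functions involved. On a cell, the set $I=\{i\mid u\in C_i\}$ and the cones $T(u|C_i)$, $i\in I$, do not depend on $u$. Each of these cones contains the subspace $\sigma^0$ parallel to the affine hull of $\sigma$. For each cell, fix finite sets $G_i$ generating these cones. By (2.1), for $u\in\sigma$ the set $\partial g(u)$ is defined by
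$$\langle y-A_iu-a_i,e\rangle\le0,\qquad i\in I,\ e\in G_i.\tag{4.2}$$

Let $v\in\partial f(x)$ and $F(x)\in\sigma$. Each vertex of $Y$ is determined by the set $\alpha$ of pairs $(i,e)$ for which it makes (4.2) an equation. Let $\mathcal A$ be the collection of these sets, and denote the vertices by $y_\alpha$. They satisfy
$$\langle y_\alpha-A_iF(x)-a_i,e\rangle=0\ \text{ for }(i,e)\in\alpha,\qquad\nabla F(x)^*y_\alpha=v\qquad(\alpha\in\mathcal A).\tag{4.3}$$
We regard (4.3) as a linear system $B(s)p=b(s)$ in two ways:

(i) with $s=(x,v)$ and $p=(y_\alpha)_{\alpha}$;

(ii) with $s=x$ and $p=(v,(y_\alpha)_\alpha)$.

In both cases the coefficients are of class $\mathcal C^{r-1}$. The *type* of $(x,v)$ consists of $\sigma$, $\mathcal A$ and the ranks of the two coefficient matrices. There are finitely many types.

*Step 2: the linearized system.* Fix $(x,v)$, with its cell $\sigma$ and its vertices $y_\alpha$. Suppose that $w$, $z$ and vectors $\eta_\alpha$ satisfy, for every $\alpha\in\mathcal A$,
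$$Jw\in\sigma^0,\qquad\langle\eta_\alpha-A_iJw,e\rangle=0\ \text{ for }(i,e)\in\alpha,\qquad J^*\eta_\alpha+H(y_\alpha)w=z.\tag{4.4}$$
We claim that $(w,z)$ satisfies the identity in (4.1) for $\varphi=f''_{x,v}$.

For every $i\in I$, both $Jw$ and $-Jw$ lie in $T(u|C_i)$. By (2.1), it follows that $\langle y_\alpha-A_iu-a_i,Jw\rangle=0$, so $\pm w\in K_i$. Translation by $w$ therefore preserves each $K_i$. In particular, both sides of the identity are infinite when $\xi\notin K$.

Now let $\xi\in K_i$, and write $J\xi=\sum_{e\in G_i}t_ee$ with $t_e\ge0$. For every $\alpha$,
$$0=\langle v,\xi\rangle-\langle A_iu+a_i,J\xi\rangle=\sum_{e\in G_i}t_e\langle y_\alpha-A_iu-a_i,e\rangle.$$
No term of the sum is positive, so $t_e>0$ implies $(i,e)\in\alpha$. The second condition in (4.4) then gives $\langle\eta_\alpha,J\xi\rangle=\langle A_iJw,J\xi\rangle$. The third gives
$$\langle z,\xi\rangle=\langle\xi,R_{i\alpha}w\rangle,\qquad\text{where }R_{i\alpha}=J^*A_iJ+H(y_\alpha).\tag{4.5}$$
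The left side does not depend on $\alpha$. The equation holds in particular for $\xi=w$. Since $\varphi=\max_\alpha\langle\cdot,R_{i\alpha}\cdot\rangle$ on $K_i$, we obtain
$$\varphi(\xi+w)=\max_\alpha\big\{\langle\xi,R_{i\alpha}\xi\rangle+2\langle z,\xi\rangle+\langle z,w\rangle\big\}=\varphi(\xi)+2\langle z,\xi\rangle+\langle z,w\rangle,$$
as claimed.

*Step 3: the sheets.* Let $E$ consist of the points of $\Sigma_k$ of one type, and let $(\bar x,\bar v)\in E$. Apply Lemma 4.2 to system (i). Take $\bar p$ to be the family of vertices at $(\bar x,\bar v)$, and $\Theta$ to be the component of $F(x)-F(\bar x)$ orthogonal to $\sigma^0$. We get a manifold containing $E$ near $(\bar x,\bar v)$. Let $W$ be its tangent space at that point.

For $(w,z)\in W$, the equation $\nabla\Psi(\bar x,\bar v)(w,z)=0$ is exactly (4.4), with $(\eta_\alpha)$ the derivative of $p(\cdot)$ in the direction $(w,z)$. By Step 2, Lemma 4.1 applies to $W$. Hence $W\subset\Gamma_{\bar x,\bar v}$. Moreover $\dim W\le n-k$, since otherwise that lemma would contradict $(\bar x,\bar v)\in\Sigma_k$. Thus $E$ is an $(n-k)$-sheet.

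Let $E'$ be the projection of $E$ on the $x$-space. Given $\bar x\in E'$, choose $\bar v$ with $(\bar x,\bar v)\in E$. Apply Lemma 4.2 to $E'$ and system (ii), with the same $\Theta$ and with $\bar p$ made up of $\bar v$ and the vertices. Let $v(\cdot)$ be the first component of the resulting mapping $p(\cdot)$. As $w$ runs through the tangent space of the resulting manifold, the pairs $(w,\nabla v(\bar x)w)$ form a subspace of the same dimension, and they again satisfy (4.4). By Lemma 4.1 this dimension is at most $n-k$. Hence $E'$ too is an $(n-k)$-sheet. □

For the converse we must construct $\mathcal C^r$ data from manifolds that are only of class $\mathcal C^{r-1}$. The missing derivative is recovered because the data are quadratic in the functions defining the manifold.

**Lemma 4.4.** *Let $2\le r\le\infty$. Let $\psi$ be a $\mathcal C^{r-1}$ mapping into $\mathbb R^k$, defined near a compact set $Z\subset\mathbb R^n$ on which it vanishes. For any symmetric $k\times k$ matrix $Q$ there is a function $h\in\mathcal C^r(\mathbb R^n)$ such that*
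$$h(a)=0,\qquad\nabla h(a)=0,\qquad\nabla^2h(a)=\nabla\psi(a)^*Q\nabla\psi(a)\qquad\text{for all }a\in Z.$$

**Proof.** Put $\theta=\frac12\langle\psi,Q\psi\rangle$. When $r=\infty$, multiply $\theta$ by a cutoff function.

When $r$ is finite, let $\tau_a$ be the Taylor polynomial of $\psi$ of degree $r-1$ at $a\in Z$. Let $\pi_a$ be the Taylor polynomial of $\frac12\langle\tau_a,Q\tau_a\rangle$ of degree $r$ at $a$. Uniformly in $a\in Z$, we have $\tau_a(x)=O(|x-a|)$ and $\psi(x)-\tau_a(x)=o(|x-a|^{r-1})$. Consequently
$$\theta(x)=\pi_a(x)+o(|x-a|^r),$$
again uniformly. For $a,b\in Z$ at distance $\delta$, the polynomial $\pi_a-\pi_b$ is therefore $o(\delta^r)$ on the ball of radius $\delta$ about $b$. By scaling and the equivalence of norms on polynomials of degree at most $r$,
$$\partial^\beta(\pi_a-\pi_b)(b)=o(\delta^{r-|\beta|})\quad\text{for }|\beta|\le r,$$
uniformly on $Z$. Under this condition, Whitney's extension theorem [21] provides a $\mathcal C^r$ function whose Taylor polynomial of degree $r$ at each $a\in Z$ is $\pi_a$. □

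**Theorem 4.5.** *Let $3\le k\le n$ and $2\le r\le\infty$. The following properties of a set $A\subset\mathbb R^n$ are equivalent.*

(a) *$A$ is $(n-k)$-thin of class $\mathcal C^{r-1}$.*

(b) *$A\subset\Xi_k$ for some finite function $f$ that is fully amenable everywhere with $\mathcal C^r$ data.*

(c) *There is a finite convex function $f$, fully amenable everywhere with $\mathcal C^r$ data, such that each $x\in A$ has a subgradient $v$ with $\deg\Gamma_{x,v}\ge D_k$.*

**Proof.** Since $D_k>D_{k-1}$, (c) implies (b). To see that (b) implies (a), cover $\mathbb R^n$ by a locally finite family of open sets on which $f$ has representations, and apply Theorem 4.3 to each. It remains to derive (c) from (a). Fix $m$ with $1\le m\le k-2$ and $2^m\binom{k-1}m=D_k$.

*Construction.* Let $E$ be one of the sheets making up $A$. Each point of $E$ is the center of an open ball of radius at most $1$ with the following property: there is a $\mathcal C^{r-1}$ submersion $\psi$ into $\mathbb R^k$, defined near the closed ball, that vanishes on the part of $E$ in the ball.

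By Ostrand's theorem [22, 3.2.4], every open cover of an open subset of $\mathbb R^n$ has an open refinement that is the union of $n+1$ families, each consisting of pairwise disjoint sets. Apply this to the balls just chosen, as a cover of their union. Let $\{O_\nu\}$ be one of the families; it is countable.

For each $\nu$, take the submersion $\psi$ of a ball containing $O_\nu$, and let $Z$ be its zero set in the closed ball. Lemma 4.4, applied with $\bar Q_1,\dots,\bar Q_m$, gives a $\mathcal C^r$ mapping $h_\nu:\mathbb R^n\to\mathbb R^m$. Let $\beta_\nu$ be a $\mathcal C^\infty$ function that is positive on $O_\nu$ and zero elsewhere. If the numbers $\varepsilon_\nu>0$ decrease fast enough, the mapping
$$\sum_\nu\varepsilon_\nu\beta_\nu h_\nu:\ \mathbb R^n\to\mathbb R^m\tag{4.6}$$
is of class $\mathcal C^r$, and its second derivatives are as small as we please. On $O_\nu$ it equals $\varepsilon_\nu\beta_\nu h_\nu$.

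Form the mapping (4.6) for each of the $n+1$ families and each sheet, and list all the scalar components as $F_1,F_2,\dots$. The functions belonging to $E$ vanish at distance $1$ or more from $E$, and a bounded set meets only finitely many sheets. Hence only finitely many $F_j$ are nonzero on any bounded set. We can also arrange that $\sum_j\sup\|\nabla^2F_j\|\le1$. The function
$$f(x)=\tfrac12|x|^2+\sum_j|F_j(x)|$$
is then convex. It is fully amenable everywhere with $\mathcal C^r$ data, the outer function being a coordinate plus an $\ell^1$ norm.

*Verification.* We must check that the other summands cannot cancel the effect of the one designed for a given point $a\in A$. Choose a sheet containing $a$, and one of its sets $O_\nu$ containing $a$. Renumber so that $F_1,\dots,F_m$ are the components of the corresponding mapping (4.6). Then
$$F_l(a)=0,\qquad\nabla F_l(a)=0,\qquad\nabla^2F_l(a)=t\,L^*\bar Q_lL\qquad(1\le l\le m),\tag{4.7}$$
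where $t=\varepsilon_\nu\beta_\nu(a)>0$ and $L=\nabla\psi(a)$ is surjective.

By (F4), the manifold $L^{-1}(X_{\mathbb R})$ is Zariski dense in the irreducible variety $L^{-1}(X)$. It spans $\mathbb R^n$, because $X_{\mathbb R}$ contains all sign vectors. It therefore does not lie in a finite union of hyperplanes through the origin. Choose $w_0\in L^{-1}(X_{\mathbb R})$ orthogonal to none of the nonzero vectors $\nabla F_j(a)$.

The sublinear function $f'_a$ is linear near $w_0$. Let $v\in\partial f(a)$ be its gradient there. For the pair $(a,v)$, the critical cone contains a neighborhood of $w_0$, and $q$ vanishes on it. By (4.7), the multiplier set is a product $Y=[-1,1]^m\times Y'$.

For each vertex $y'$ of $Y'$, consider the closed set of $w$ at which $y'$ maximizes $\langle w,H(0,\cdot)w\rangle$ over $Y'$. These finitely many sets cover $\mathbb R^n$. So one of them contains a nonempty, relatively open subset $O$ of $L^{-1}(X_{\mathbb R})\cap\operatorname{int}K$. For that vertex and every $w\in O$, we have $Y(w)\supset[-1,1]^m\times\{y'\}$. By (2.3), Lemma 3.3 applies with $S=\mathbb R^n$, the matrix $H(0,y')$, and $\Lambda=(-t,t)^m$. It gives $\deg\Gamma_{a,v}\ge D_k$. □

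**Example 4.6.** Let $n=k=3$. A finite, fully amenable function can have nonpolyhedral proto-derivatives over all points of $A$ exactly when $A$ is a locally finite union of discrete sets. Such a set is countable and nowhere dense. Its closure may nevertheless have positive measure, since every closed, nowhere dense set lies in the closure of a discrete set. Even for $\mathcal C^\infty$ data, then, the exceptional points cannot always be confined to a closed null set.

## 5. APPLICATIONS TO PERTURBATION OF SOLUTIONS

Under the basic constraint qualification, the essential objective in the fully amenable problem model of [1] is fully amenable [1, Theorem 3.4]. The preceding results therefore describe the rates of change of its stationary points under linear perturbations. We spell this out for the problem
$$\text{minimize }\ f(x)+\tfrac12|x-c|^2\ \text{ over all }x\in\mathbb R^n,$$
where $f$ is proper, lower semicontinuous and convex. Let $P(c)$ be the unique solution. When $f$ is the indicator of a set, $P$ is the projection onto that set.

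The mapping $P$ is Lipschitz continuous, and $(x,v)\mapsto x+v$ is a homeomorphism from $\operatorname{gph}\partial f$ onto $\mathbb R^n$, with inverse $c\mapsto(P(c),c-P(c))$. If $f$ is fully amenable at $x=P(c)$, then $P$ is directionally differentiable at $c$ (cf. [16, 13.45]), and
$$\operatorname{gph}P'(c;\cdot)=\{(w+z,w)\mid(w,z)\in\Gamma_{x,\,c-x}\}.\tag{5.1}$$

**Theorem 5.1.** *Let $f$ be proper, lower semicontinuous and convex, and fully amenable with $\mathcal C^r$ data at every point of $\operatorname{dom}f$, where $2\le r\le\infty$. Then $P$ is differentiable outside an $(n-1)$-thin set of class $\mathcal C^{r-1}$. Its directional derivative is piecewise linear everywhere if $n\le2$, and outside an $(n-3)$-thin set of class $\mathcal C^{r-1}$ if $n\ge3$. Neither dimension can be lowered.*

**Proof.** A Lipschitz mapping on $\mathbb R^n$ is differentiable wherever its directional derivative is linear. By (5.1), the two exceptional sets are thus the images of $\Sigma_1$ and $\Sigma_3$ under $(x,v)\mapsto x+v$. Piecewise linearity for $n\le2$ follows from Theorem 3.4.

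Consider one of the manifolds in Theorem 4.3. Its tangent space at the given point lies in $\Gamma_{x,v}$, where $\langle w,z\rangle\ge0$ by monotonicity. The mapping $(w,z)\mapsto w+z$ is therefore injective on that space, so it embeds a neighborhood of the point in the manifold. Being also a homeomorphism on $\operatorname{gph}\partial f$, it takes the sheets of Theorem 4.3 to sheets of the same dimension and class. By the continuity of $P$, a single representation of $f$ serves for all $c$ near any given point. The images are thus locally finite unions of sheets.

Sharpness is shown by $f(x)=|x_1|$ and by the function of Example 1.2, regarded as a function on $\mathbb R^n$. □

The theorem covers the projection onto any set defined by finitely many convex $\mathcal C^2$ inequalities with a Slater point. Its conclusion does not follow from twice epi-differentiability alone. Take $f$ on $\mathbb R$ such that $f'$ is the integral of a bounded, positive, increasing function with a dense set of jumps. Then $f$ is twice epi-differentiable everywhere, but $P$ fails to be differentiable on a dense set, which cannot be $0$-thin.

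Finally, the degree has a direct meaning for the calculation of perturbation vectors.

**Theorem 5.2.** *For every $n\ge3$ there are a convex function $f$ on $\mathbb R^n$, equal to the maximum of finitely many quadratic forms with rational coefficients, and a direction $c\in\mathbb Q^n$, such that the coordinates of $P'(0;c)$ generate a number field of degree $D_n\ge3^{n-1}/n$.*

**Proof.** Take $k=n$ in (3.2), choose $1\le m\le n-2$ with $2^m\binom{n-1}m=D_n$, and let $\mathcal N=\mathcal N(\bar Q)$. For complex symmetric $B$ and $c\in\mathbb C^n$, consider the solutions in $\mathcal N$ of
$$z+Bw=c.\tag{5.2}$$
For generic $(B,c)$ the number of solutions is finite and constant, and by (F1) it is at most $D_n$. For $(B,c)=(\bar Q_{m+1},e_n)$, the proof of Lemma 3.1 produced $D_n$ isolated solutions at smooth points of $\mathcal N$. Isolated zeros of $n$ holomorphic functions on an $n$-dimensional complex manifold persist under small perturbations. So there are at least $D_n$ solutions for all nearby $(B,c)$, and the generic number is $D_n$.

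We may therefore fix a rational symmetric $B$, with all eigenvalues larger than $1+\sum_l\|\bar Q_l\|$, such that (5.2) has $D_n$ solutions for generic $c$. The variety $\mathcal N$ is irreducible and defined over $\mathbb Q$. By Hilbert's irreducibility theorem [23, Chapter 9], the rational $c$ for which the solutions are $D_n$ points conjugate over $\mathbb Q$ form a dense subset of $\mathbb R^n$.

Put
$$f(x)=\tfrac12\langle x,(B-I)x\rangle+\tfrac12\sum_{l=1}^m|\langle x,\bar Q_lx\rangle|.$$
This is a maximum of $2^m$ convex quadratic forms with rational coefficients. By homogeneity, $P'(0;\cdot)=P$. For $w\in X_{\mathbb R}$ and $\lambda\in(-1,1)^m$, the vector $c=Bw+\sum_l\lambda_l\bar Q_lw$ satisfies $c-w\in\partial f(w)$, so $P(c)=w$. The continuous mapping $(w,\lambda)\mapsto c$ is consequently injective on an $n$-dimensional manifold, and its image is open by invariance of domain.

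Choose $c$ in this image and in the dense set above. Then $(P(c),\,c-BP(c))$ is one of $D_n$ conjugate solutions of (5.2). It generates a field of degree $D_n$, and $P(c)$ generates the same field. □

Under the constant rank condition, the directional derivative of a solution can be found by choosing a multiplier through linear programming and then solving a quadratic program [7]. With rational derivatives of the data, a rational direction and a vertex as the multiplier, that procedure returns a rational vector. Theorem 5.2 shows that no procedure with this property can cover all fully amenable problems, even the strongly convex ones with quadratic data.
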